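\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bTh}{\mathbf{\Theta}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bSig}{\mathbf{\Sigma}}
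\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Bin}{Bin}

\title{Minimax bounds for randomized experimental design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized experimental design draws $n$ experiments from a finite pool in $\R^d$, independently and from a single distribution. For E-optimal design, the guarantee of Rizk, Colin, Thomas and Draief depends on a condition number that is unbounded even in dimension two. We remove this dependence and determine the best guarantee that independent sampling can offer. For every pool and every monotone homogeneous criterion, a small perturbation of the relaxed optimum reaches efficiency $1-\eps$ with probability $1-\delta$ from $2(d-1)\eps^{-2}\log(d/\delta)$ draws. With a perturbation computed by a convex program, the failure probability is at most an absolute constant times that of the coupon collector, for all $n$, $d$ and $\eps\le 1/2$. For the E and G criteria, no sampling distribution does better in the worst case. This gives the minimax number of draws with its exact leading constant and its second-order term.
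\end{abstract}

\section{Introduction}
\label{sec:intro}

In linear regression, the accuracy of least squares depends on which experiments are performed. Optimal design chooses them so as to minimize a scalar summary of the covariance of the estimator, such as its largest eigenvalue (E-optimality) or the largest variance of a prediction (G-optimality) \cite{Pukelsheim}. The convex relaxation of this problem returns a distribution over the experiments, and the simplest way to obtain a design from a distribution is to sample it independently. This needs no coordination between draws and no knowledge of the final budget.

Sampling from the relaxation was analyzed for the A criterion in \cite{WYS} and for the D criterion in \cite{SX}. The E and G criteria were treated by Rizk, Colin, Thomas and Draief \cite{RCTD}, whose Theorem~3.1 is our starting point. To reach E-efficiency $1-\eps$ with probability $1-\delta$, it requires $2L\|\bM^{-1}\|\,\eps^{-2}\log(d/\delta)$ draws, where $L$ is the largest squared norm of an experiment and $\bM$ is the optimal information matrix. The factor $L\|\bM^{-1}\|$ is at least $d$ and can be arbitrarily large.

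Standard tools improve this in part. After whitening, the matrix Chernoff inequality \cite{AW,Tropp12} replaces the condition number by the largest leverage, as in optimal sampling for least squares \cite{CM}. This leverage equals $d$ for the G-optimal distribution, but is still unbounded for the E-optimal one. Sharper concentration results, such as \cite{Tropp25}, cannot remove the problem, because the E-optimal distribution may almost never draw an indispensable experiment. The usual remedy in linear bandits is to mix in a proportion $\gamma$ of the G-optimal distribution \cite[Ch.~27]{LS}. Leverages are then at most $d/\gamma$, and since the mixture costs a factor $1-\gamma$, the whitened Chernoff bound asks for order $d\,\eps^{-3}\log(d/\delta)$ draws. If the experiments may instead be chosen jointly, $O(d/\eps^2)$ of them suffice \cite{ALSW,LWZ}. These rounding algorithms do not tell us what independent sampling can achieve.

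This paper answers that question. We show that every pool is as easy to sample as the canonical basis, for which the problem is that of collecting several copies of each of $d$ coupons. We first prove this for the exponent of the failure probability. Our main result then proves it for the failure probability itself, up to an absolute constant, and we give a matching lower bound for all sampling distributions. Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:analysis} states the results and Section~\ref{sec:examples} illustrates them. All proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Definitions and notations}

Vectors and matrices are written in bold, and $\|\cdot\|$ is the Euclidean or spectral norm. The symbols $\succeq$ and $\succ$ refer to the Loewner order, so $\bX\not\succ\bZ$ means that $\bX-\bZ$ has a nonpositive eigenvalue. Scalar functions act on symmetric matrices through their eigenvalues. The probability simplex of $\R^K$ is $\Delta_K$, and $\kl(a,p)\triangleq a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$.

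For a dimension $d\ge2$, a budget $n\ge1$ and an accuracy $\eps\in(0,1)$, we set
\begin{equation}
\label{eq:params}
m\triangleq\frac{(1-\eps)n}{d},\qquad
h\triangleq\kl\Big(\frac{1-\eps}{d},\frac1d\Big),\qquad
\eta\triangleq\frac{d\eps}{d-1+\eps},\qquad
\gamma\triangleq1+\frac{1-\eta}{\eta}\log(1-\eta).
\end{equation}
We will use the elementary bounds
\begin{equation}
\label{eq:elementary}
\eps\le\eta\le2\eps,\qquad \frac\eta2\le\gamma\le\eta<1,\qquad
\frac{\eps^2}{2(d-1)}\le h\le\frac{\eps^2}{d-1}.
\end{equation}
Those on $\gamma$ follow from $\gamma=\sum_{j\ge1}\frac{\eta^j}{j(j+1)}$. Those on $h$ follow from $\kl(a,p)=\int_a^p\frac{s-a}{s(1-s)}\,ds$ and from $\log u\le u-1$.

\subsection{Randomized designs for linear regression}

A \emph{pool} is a set $\mathcal X=\{\bx_1,\dots,\bx_K\}$ of nonzero vectors spanning $\R^d$. If the experiments $k_1,\dots,k_n$ are performed with independent noise of unit variance, the least squares estimator has covariance $\bS_n^{-1}$, where $\bS_n\triangleq\sum_{i=1}^n\bx_{k_i}\bx_{k_i}^\top$. We write $\Prob_\nu$ for probabilities when $k_1,\dots,k_n$ are i.i.d.\ with law $\nu\in\Delta_K$.

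A \emph{criterion} is a positive function $f$ on positive definite matrices that is nondecreasing for $\succeq$ and satisfies $f(c\bSig)=cf(\bSig)$ for $c>0$. We put $f(\bS^{-1})=\infty$ when $\bS$ is singular. The main examples are
\[
f_E(\bSig)=\|\bSig\|,\qquad f_G(\bSig)=\max_{\bx\in\mathcal X}\bx^\top\bSig\bx .
\]
The A criterion $\tr\bSig$ and the D criterion $(\det\bSig)^{1/d}$ also qualify.

For $\mu\in\Delta_K$ let $\bM(\mu)\triangleq\sum_k\mu_k\bx_k\bx_k^\top$. The value of the relaxation is $f_n^\star\triangleq\inf_\mu f\big((n\bM(\mu))^{-1}\big)$, and $\mu_E^\star,\mu_G^\star$ denote minimizers for $f_E,f_G$. By the Kiefer--Wolfowitz theorem \cite{KW},
\begin{equation}
\label{eq:KW}
\bx_k^\top\bM(\mu_G^\star)^{-1}\bx_k\le d\ \text{ for all $k$, with equality on the support of $\mu_G^\star$.}
\end{equation}
Our upper bounds are stated in the Loewner order. They apply to all criteria at once since, when $\bM(\mu)\succ\mathbf 0$,
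\begin{equation}
\label{eq:loewner}
\bS_n\succ(1-\eps)n\bM(\mu)\quad\Longrightarrow\quad
f(\bS_n^{-1})<\frac{f\big((n\bM(\mu))^{-1}\big)}{1-\eps}.
\end{equation}

\section{Convergence analysis}
\label{sec:analysis}

Given a target design $\mu$, we sample from $(1-\gamma)\mu+\gamma\pi$, where $\gamma$ is defined in \eqref{eq:params} and $\pi$ is an \emph{exploration design}. We begin with the choice $\pi=\mu_G^\star$.

\begin{theorem}
\label{thm:mixture}
Let $\mathcal X$ be a pool, $\mu\in\Delta_K$ and $\eps\in(0,1)$. Let $\nu=(1-\gamma)\mu+\gamma\mu_G^\star$. Then, for every $n\ge1$,
\[
\Prob_\nu\big(\bS_n\not\succ(1-\eps)n\bM(\mu)\big)\le d\,e^{-nh}.
\]
In particular, let $\delta\in(0,1)$ and $n>2(d-1)\log(d/\delta)$. Take $\mu=\mu_E^\star$ and $\eps^2=2(d-1)\log(d/\delta)/n$. Then, with probability at least $1-\delta$,
\begin{equation}
\label{eq:Ebound}
f_E(\bS_n^{-1})\le\Big(1-\sqrt{\tfrac{2(d-1)\log(d/\delta)}{n}}\Big)^{-1}f_{E,n}^\star .
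\end{equation}
\end{theorem}

The E-bound of \cite[Theorem~3.1]{RCTD} is \eqref{eq:Ebound} with $d-1$ replaced by $L\|\bM(\mu_E^\star)^{-1}\|$, where $L=\max_k\|\bx_k\|^2$. Since $L\|\bM^{-1}\|\ge\tr(\bM)\|\bM^{-1}\|\ge d$, the new bound is smaller on every pool. Their bound concerns draws from $\mu_E^\star$ itself. Section~\ref{sec:examples} shows that no bound depending only on $n$, $d$ and $\delta$ holds for such draws, so a perturbation is necessary.

For $\mu=\mu_G^\star$ there is no perturbation, and Theorem~\ref{thm:mixture} reduces to the whitened inequality of Ahlswede and Winter \cite{AW}. What is new is that the same exponent is available for every target. The proof, in Appendix~\ref{app:chernoff}, is a short application of Lieb's theorem in the manner of \cite{Tropp12}. It whitens by the exploration design and keeps the target inside the trace exponential. The draws from $\mu$ then pay for their own fluctuations, and the draws from $\mu_G^\star$ supply the exponent.

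\subsection{A refined exploration design}

Even for a binomial variable, the Chernoff bound overestimates the tail by an unbounded factor \cite{Talagrand}. Our main theorem recovers this factor for every pool and every target.

\begin{theorem}
\label{thm:main}
Let $\mathcal X$ be a pool, $\mu\in\Delta_K$ with $\bM(\mu)\succ\mathbf 0$, and $\eps\in(0,1)$. There is $\pi\in\Delta_K$, obtained from a convex program, such that $\nu=(1-\gamma)\mu+\gamma\pi$ satisfies, for every $n\ge1$,
\[
\Prob_\nu\big(\bS_n\not\succ(1-\eps)n\bM(\mu)\big)\le
\min\Big\{1,\frac{160}{\eps\sqrt m}\Big\}\,d\,e^{-nh}.
\]
If $\mu=\mu_G^\star$, one can take $\nu=\mu_G^\star$ and replace $160$ by $5$.
\end{theorem}

We have not optimized the constants. The purpose of the theorem is to identify the order of the failure probability, and for moderate values of $\log(d/\delta)$ Theorem~\ref{thm:mixture} is the bound to use.

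The proof is in Appendix~\ref{app:refined}. As in the scalar work of Pinelis \cite{Pinelis} and Bentkus \cite{Bentkus}, it replaces the exponential by a truncated power and compares with a two-point variable. Martinez-Taboada and Ramdas \cite{MR} ask for refinements of this kind for matrices. The trace inequality that we need is a special case of a recent theorem of Kumar and Meka \cite{KM}, and it handles the isotropic case $\mu=\mu_G^\star$ directly. The difficulty lies with general targets. Their directions are sampled at very different rates, so there is no single scalar variable to compare with. We construct a change of basis, related to the Lewis position \cite{Lewis}, in which part of the sampling distribution has an isotropic second moment. This part is compared with a binomial variable, and the rest is handled by Lieb's theorem. The construction saves enough sampling mass to pay for the error of the comparison, so that nothing is lost in the exponent.

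\subsection{Optimality among all sampling distributions}

\begin{definition}[Minimax failure probability]
For $f\in\{f_E,f_G\}$, let
\[
\delta_f^\star(n,d,\eps)\triangleq\sup_{\mathcal X}\ \inf_{\nu}\
\Prob_\nu\Big(f(\bS_n^{-1})\ge\frac{f_n^\star}{1-\eps}\Big),
\]
where $\mathcal X$ ranges over the pools of $\R^d$ and $\nu$ over the distributions on $\mathcal X$.
\end{definition}

\begin{theorem}
\label{thm:minimax}
Let $f\in\{f_E,f_G\}$, $d\ge2$, $n\ge1$ and $\eps\in(0,1)$. Assume that $\eps\le1/2$ or that $m$ is an integer. Then
\[
1-e^{-\Gamma/736}\le\delta_f^\star(n,d,\eps)\le161\,\Gamma,
\qquad\text{where}\quad \Gamma\triangleq\frac{d\,e^{-nh}}{1+\eps\sqrt m}.
\]
The lower bound holds for the canonical basis of $\R^d$.
\end{theorem}

Thus $\delta_f^\star$ is of order $\min\{1,\Gamma\}$, and the canonical basis is the hardest pool up to an absolute factor in probability.

\begin{corollary}
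\label{cor:samples}
Let $f\in\{f_E,f_G\}$ and $\eps,\delta\in(0,1/2]$. The smallest $n$ such that $\delta_f^\star(n,d,\eps)\le\delta$ equals
\[
\frac{\log(d/\delta)-\frac12\log\log(d/\delta)+O(1)}{\kl\big(\frac{1-\eps}{d},\frac1d\big)},
\]
where $O(1)$ is bounded uniformly in $d$, $\eps$ and $\delta$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:lower}. In particular, the factor $\log(d/\delta)$ that separates independent sampling from the rounding algorithms of \cite{ALSW,LWZ} cannot be removed.

\section{Examples}
\label{sec:examples}

\paragraph{An ill-conditioned pool.}
Let $\mathcal X=\{\be_1,R\be_2,\dots,R\be_d\}$ with $R\ge1$. The E-optimal design equalizes the diagonal of $\bM(\mu)$, so it gives weight $1/(R^2+d-1)$ to each of the last $d-1$ experiments. Moreover $L\|\bM(\mu_E^\star)^{-1}\|=R^2+d-1$. By negative association of multinomial counts \cite{JP},
\[
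\Prob_{\mu_E^\star}(\bS_n\text{ is invertible})\le\Big(1-\big(1-\tfrac{1}{R^2+d-1}\big)^n\Big)^{d-1},
\]
which tends to $0$ as $R\to\infty$. Take $d=10$, $R=100$, $\eps=0.1$ and $\delta=0.05$. The bound of \cite{RCTD} asks for more than $10^7$ draws, whereas Theorem~\ref{thm:mixture} asks for at most $9537$. With $9537$ draws from $\mu_E^\star$, the matrix $\bS_n$ is singular with probability above $0.98$.

\paragraph{Best arm identification.}
In linear bandits, the natural criterion is $\max_{\bx,\bx'\in\mathcal X}(\bx-\bx')^\top\bSig(\bx-\bx')$, of which $4f_G$ is only an upper bound \cite{SLM}. By \eqref{eq:loewner}, Theorems~\ref{thm:mixture} and~\ref{thm:main} apply to this criterion directly, and to its restriction to any set of surviving arms. Independent pulls therefore match any nonsingular relaxed allocation within a factor $(1-\eps)^{-1}$, with probability $1-\delta$, once $n\ge2(d-1)\eps^{-2}\log(d/\delta)$.

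\section{Conclusion}

Moving a proportion of order $\eps$ of the sampling mass makes randomized design insensitive to the conditioning of the pool. For the E and G criteria, the resulting failure probability is minimax optimal among i.i.d.\ designs up to an absolute constant. We do not know the best value of this constant, nor whether $\pi=\mu_G^\star$ always suffices in Theorem~\ref{thm:main}.

\appendix

\section{A Chernoff inequality with a matrix threshold}
\label{app:chernoff}

\subsection{Additional notations}

All random matrices below take finitely many values. In addition to \eqref{eq:params}, let
\[
\theta\triangleq-\log(1-\eta),\qquad \lambda\triangleq\frac{n-m}{d-1},\qquad N\triangleq d\lambda,\qquad \Lambda\triangleq\gamma\eta\lambda .
\]
Direct substitution gives
\begin{equation}
\label{eq:identities}
m=e^{-\theta}\lambda,\qquad \theta m=(1-\gamma)\eta\lambda,\qquad
N-n=\eta\lambda=\theta m+\Lambda,\qquad nh=n\log\frac Nn-\theta m .
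\end{equation}
Each proof chooses a matrix $\bTh\succ\mathbf 0$. Given this matrix and the target $\mu$, we set
\[
\ell_k\triangleq\bx_k^\top\bTh\bx_k,\qquad
\bY_k\triangleq\bTh^{1/2}\bx_k\bx_k^\top\bTh^{1/2}=\ell_k\bP_k,\qquad
a_k\triangleq md\,\mu_k,\qquad \bH\triangleq\sum_ka_k\bY_k .
\]
Here $\bP_k$ is an orthogonal projection of rank one, so $\bI-\exp(-\theta\bY_k)=(1-e^{-\theta\ell_k})\bP_k$. The failure event is
\[
\mathcal E\triangleq\big\{\bS_n\not\succ(1-\eps)n\bM(\mu)\big\}
=\Big\{\sum_{i=1}^n\bY_{k_i}-\bH\not\succ\mathbf 0\Big\}.
\]
For every function $\phi\ge0$ that is at least $1$ on $(-\infty,0]$, we therefore have
\begin{equation}
\label{eq:markov}
\Prob_\nu(\mathcal E)\le\E\tr\phi\Big(\sum_{i=1}^n\bY_{k_i}-\bH\Big).
\end{equation}

\subsection{The exponential bound}

Lieb's concavity theorem gives $\E\tr\exp(\bZ+\bX)\le\tr\exp(\bZ+\log\E\exp\bX)$ for a fixed symmetric $\bZ$ and a random symmetric $\bX$ \cite[Corollary~3.3]{Tropp12}. We use it through the following lemma.

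\begin{lemma}
\label{lem:laplace}
Let $\bB_1,\dots,\bB_n$ be i.i.d.\ symmetric matrices, let $\bPhi=\E\exp(-\theta\bB_1)$ and let $c\in\R$. If $N(\bI-\bPhi)\succeq\theta\bH+(\Lambda+c)\bI$, then
\[
\E\tr\exp\Big(-\theta\Big(\sum_{i=1}^n\bB_i-\bH\Big)\Big)\le d\,e^{-nh-c}.
\]
\end{lemma}

\begin{proof}
Applying the inequality above $n$ times bounds the left side by $\tr\exp(\theta\bH+n\log\bPhi)$. The tangent to the logarithm at $n/N$ gives $n\log u\le Nu-n-n\log(N/n)$. Hence, by the assumption and \eqref{eq:identities},
\[
\theta\bH+n\log\bPhi\preceq\theta\bH-N(\bI-\bPhi)+\Big(N-n-n\log\frac Nn\Big)\bI\preceq-(nh+c)\bI.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
Take $\bTh=(d\,\bM(\mu_G^\star))^{-1}$. Then $d\sum_k[\mu_G^\star]_k\bY_k=\bI$, and $\ell_k\le1$ by \eqref{eq:KW}. By concavity, $1-e^{-\theta\ell}\ge\eta\ell$ on $[0,1]$. By \eqref{eq:identities}, $\eta N\nu_k=\theta a_k+\Lambda d\,[\mu_G^\star]_k$. Therefore
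\[
N\sum_k\nu_k\big(\bI-\exp(-\theta\bY_k)\big)\succeq\eta N\sum_k\nu_k\bY_k=\theta\bH+\Lambda\bI .
\]
Lemma~\ref{lem:laplace} with $c=0$ and \eqref{eq:markov} with $\phi(x)=e^{-\theta x}$ prove the first claim. The second follows from \eqref{eq:elementary} and \eqref{eq:loewner}.
\end{proof}

\section{A refined exploration design}
\label{app:refined}

\subsection{Useful lemmas}

From now on,
\[
\phi(x)\triangleq\big(\max\{1-\theta x/3,\,0\}\big)^3 .
\]
This function is $C^2$ and may be used in \eqref{eq:markov}. Its second derivative is nonnegative, nonincreasing and convex. We write $\phi[x,y]$ and $\phi[x,y,z]$ for divided differences. Since $\phi[x,y,z]$ is half the average of $\phi''(t_1x+t_2y+t_3z)$ over $t\in\Delta_3$, it is nonnegative and nonincreasing in each argument.

The first lemma is a case of the fourth-order trace inequality of \cite[Theorem~9]{KM}; see \cite{Heinavaara} for a counterpart in free probability. We include a direct proof of this case.

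\begin{lemma}[Adding a projection]
\label{lem:projection}
Let $\bZ$ be symmetric, $\bP$ an orthogonal projection and $\ell\ge0$. Then
\[
\tr\phi(\bZ+\ell\bP)\le\tr\phi(\bZ)+\tr\big[\bP\big(\phi(\bZ+\ell\bI)-\phi(\bZ)\big)\big].
\]
\end{lemma}

\begin{proof}
For $t\in[0,\ell]$, let $\bZ_t=\bZ+(\ell-t)\bP$, $\zeta_t(x)=\phi(x+t)-\phi(x)$ and $F(t)=\tr\phi(\bZ_t)+\tr[\bP\zeta_t(\bZ_t)]$. The claim is $F(0)\le F(\ell)$.

Fix $t$. Let $z_i$ be the eigenvalues of $\bZ_t$ and $P_{ij}$ the entries of $\bP$ in a corresponding orthonormal eigenbasis. In this basis, the derivative of a $C^1$ matrix function is entrywise multiplication by its divided differences \cite[Theorem~V.3.3]{Bhatia}. Using $P_{ii}=\sum_jP_{ij}^2$, we get
\[
F'(t)=\sum_iP_{ii}\,\zeta_t'(z_i)-\sum_{i,j}P_{ij}^2\,\zeta_t[z_i,z_j]
=\sum_{i,j}P_{ij}^2\Big(\frac{\zeta_t'(z_i)+\zeta_t'(z_j)}2-\zeta_t[z_i,z_j]\Big).
\]
Because $\phi''$ is convex, $\zeta_t''$ is nondecreasing and $\zeta_t'$ is convex. The number $\zeta_t[z_i,z_j]$ is the average of $\zeta_t'$ between $z_i$ and $z_j$, so every term is nonnegative.
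\end{proof}

\begin{lemma}[Comparison with a scalar variable]
\label{lem:comparison}
Let $\bY$ be a random positive semidefinite matrix of rank one. Assume that
\[
\E\bY^2=p\bI,\qquad \E\bY=p(\bI-\bT),\qquad \mathbf 0\preceq\bT\preceq\tau\bI .
\]
Let $b=1+2p\tau$ and assume that $q=p/b\le1$. Let $\xi$ equal $b$ with probability $q$ and $0$ otherwise. Then, for every fixed symmetric $\bZ$,
\[
\E\tr\phi(\bZ+\bY)\le\E\tr\phi(\bZ+\xi\bI-p\bT).
\]
\end{lemma}

\begin{proof}
Let $u(z)=\phi[z,z+b]$ and $v(z)=\phi[z,z+b,z+b]\ge0$. For $\ell\ge0$, Newton's interpolation formula and the monotonicity of second divided differences give
\[
\phi(z+\ell)-\phi(z)=\ell u(z)+\ell(\ell-b)\,\phi[z,z+b,z+\ell]\le\ell u(z)+\ell(\ell-b)v(z).
\]
Write $\bY=\ell\bP$, apply Lemma~\ref{lem:projection} and take expectations:
\begin{equation}
\label{eq:comp1}
\E\tr\phi(\bZ+\bY)\le\tr\big[\phi(\bZ)+p(\bI-\bT)u(\bZ)+p\big((1-b)\bI+b\bT\big)v(\bZ)\big].
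\end{equation}

Now let $\psi(z)=\E\phi(z+\xi)=\phi(z)+pu(z)$, which is convex. We have $\phi'(z+b)=u(z)+bv(z)$ and $\phi'(z)=u(z)-b\,\phi[z,z,z+b]\le u(z)-bv(z)$. Averaging with weights $q$ and $1-q$ gives $\psi'\le u+(2p-b)v$. Since $\tr\psi$ is convex on symmetric matrices and $\bT\succeq\mathbf 0$,
\begin{align*}
\tr\psi(\bZ-p\bT)&\ge\tr\psi(\bZ)-p\tr[\bT\psi'(\bZ)]\\
&\ge\tr\big[\phi(\bZ)+p(\bI-\bT)u(\bZ)+p(b-2p)\bT v(\bZ)\big].
\end{align*}
The last expression exceeds the right side of \eqref{eq:comp1} by $2p^2\tr[(\tau\bI-\bT)v(\bZ)]\ge0$.
\end{proof}

\begin{lemma}[Smoothing by a binomial variable]
\label{lem:smoothing}
Let $Q\sim\Bin(j,q)$ with $0<q\le1/2$, let $b\ge1$, and let $\tilde q=qe^{-\theta b}/(1-q+qe^{-\theta b})$. For every symmetric $\bZ$,
\[
\E\tr\phi(\bZ+bQ\bI)\le\frac{11}{2\eps}\min\Big\{1,\sqrt{\frac{0.8}{j\tilde q}}\Big\}\,\E\tr\exp\big(-\theta(\bZ+bQ\bI)\big).
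\]
The minimum is at most $\sqrt{2/((j+1)\tilde q)}$ for every $j\ge0$.
\end{lemma}

\begin{proof}
It suffices to treat each eigenvalue $z$ of $\bZ$. Let $\chi(x)=e^{\theta x}\phi(x)$ and $\tilde Q\sim\Bin(j,\tilde q)$. Exponential tilting gives
\[
\E\phi(z+bQ)=\E e^{-\theta(z+bQ)}\cdot\E\chi(z+b\tilde Q).
\]
The function $\chi$ is unimodal, with maximum $\chi(0)=1$ and integral $2e^3/(9\theta)\le4.5/\theta$. As $\theta\ge\eta\ge\eps$,
\[
\sum_{i\in\mathbb Z}\chi(z+bi)\le1+\frac{4.5}{b\theta}\le\frac{11}{2\eps}.
\]
It remains to bound the atoms of $\tilde Q$. Since $\tilde q\le1/2$, for $|t|\le1/2$ we have
\[
|1-\tilde q+\tilde qe^{2\pi\mathrm it}|^2=1-4\tilde q(1-\tilde q)\sin^2(\pi t)\le e^{-8\tilde qt^2}.
\]
By Fourier inversion, for $j\ge1$ every atom is at most $\int_\R e^{-4j\tilde qt^2}dt\le\sqrt{0.8/(j\tilde q)}$. The last claim is clear for $j=0$, and follows from $1/j\le2/(j+1)$ otherwise.
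\end{proof}

\subsection{Construction of the sampling distribution}

Let
\[
r\triangleq\Lambda\max\Big\{\frac1\eta,\frac1{25(\theta-\eta)}\Big\},\qquad \rho\triangleq(\theta-\eta)r .
\]
The series of $-\log(1-\eta)$ gives $\frac{\eta^2}{2}\le\theta-\eta\le\frac{\eta^2}{2(1-\eta)}$, and $\Lambda\ge\eta^2\lambda/2$ by \eqref{eq:elementary}. Hence
\begin{equation}
\label{eq:r}
r\ge\lambda\max\Big\{\frac\eta2,\frac{1-\eta}{25}\Big\}\ge\frac\lambda{27}.
\end{equation}
We always have $\eta r\ge\Lambda$. If the inequality is strict, then $\theta-\eta<\eta/25$, so $\eta<2/25$ and $\theta<26\eta/25$. Consequently,
\begin{equation}
\label{eq:small}
\eta r>\Lambda\quad\Longrightarrow\quad \rho=\frac\Lambda{25},\qquad\theta<\frac1{12},\qquad\theta^2r\le3\rho .
\end{equation}

\begin{lemma}[Change of basis]
\label{lem:position}
Assume that $\bM(\mu)\succ\mathbf 0$. There are $\bTh\succ\mathbf 0$ and $w_1,\dots,w_K\ge0$, independent of $n$, such that $\sum_kw_k\bP_k=\bI$ and
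\begin{enumerate}
\item[(i)] $w_k=0$ if $\ell_k<1$;
\item[(ii)] $(\eta r-\Lambda)w_k\le\theta a_k$ if $\ell_k=1$;
\item[(iii)] $\big(\theta r-(\Lambda+\rho)\ell_k\big)w_k=\theta a_k\ell_k^2$ if $\ell_k>1$.
\end{enumerate}
If $\eta r=\Lambda$, one can moreover take $\ell_k\le1$ for all $k$.
\end{lemma}

\begin{proof}
If $\eta r=\Lambda$, take $\bTh=(d\,\bM(\mu_G^\star))^{-1}$ and $w=d\mu_G^\star$, and use \eqref{eq:KW}.

Otherwise $\theta r-(\Lambda+\rho)=\eta r-\Lambda>0$, so $\bar\ell\triangleq\theta r/(\Lambda+\rho)>1$. For $\ell<\bar\ell$, let
\[
\Psi(\ell)=\int_1^{\max\{\ell,1\}}\frac{\theta s}{\theta r-(\Lambda+\rho)s}\,ds .
\]
This function is nonnegative and convex, and it tends to infinity at $\bar\ell$. Consider the convex program
\begin{equation}
\label{eq:program}
\min_{\bTh\succ\mathbf 0}\ -\log\det\bTh+\sum_{k:\,a_k>0}a_k\Psi(\bx_k^\top\bTh\bx_k).
\end{equation}
Its domain is nonempty and open. It is bounded, because $\tr(\bTh\bM(\mu))<\bar\ell$ on it. The objective tends to infinity at the boundary, so a minimizer exists. By the sum rule for subdifferentials, the minimizer satisfies
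\[
\bTh^{-1}=\sum_{k:\,a_k>0}a_kc_k\bx_k\bx_k^\top\qquad\text{for some }c_k\in\partial\Psi(\ell_k).
\]
Put $w_k=a_kc_k\ell_k$ if $a_k>0$, and $w_k=0$ otherwise. Conjugating by $\bTh^{1/2}$ gives $\sum_kw_k\bP_k=\bI$. The set $\partial\Psi(\ell)$ is $\{0\}$ for $\ell<1$, is $[0,\theta/(\eta r-\Lambda)]$ for $\ell=1$, and is $\{\theta\ell/(\theta r-(\Lambda+\rho)\ell)\}$ for $\ell>1$. This gives (i)--(iii). Finally, $a_k$, $r$, $\Lambda$ and $\rho$ are proportional to $n$, so the functions $a_k\Psi$ do not depend on $n$.
\end{proof}

Fix $\bTh$ and $w$ as in this proof. Taking traces gives $\sum_kw_k=d$. Define
\[
\bT\triangleq\sum_kw_k\Big(1-\frac1{\ell_k}\Big)\bP_k,\quad\ \tau\triangleq\tr\bT,\quad\
s_k\triangleq w_k\Big(1-\frac1{\ell_k}\Big)\Big(\Lambda-\frac\rho{\ell_k}\Big),\quad\ g\triangleq\frac1d\sum_ks_k .
\]
By (i), only indices with $\ell_k>1$ contribute, and such indices exist only when $\eta r>\Lambda$. With \eqref{eq:small}, this gives
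\begin{equation}
\label{eq:gain}
\mathbf 0\preceq\bT\preceq\min\{1,\tau\}\bI,\qquad 0\le s_k\le\Lambda w_k,\qquad g\ge\frac{24}{25}\cdot\frac{\Lambda\tau}d .
\end{equation}
The sampling distribution is $\nu_k\triangleq(\alpha_k+\beta_k)/N$, where
\[
\alpha_k\triangleq\frac{rw_k}{\ell_k^2},\qquad
\beta_k\triangleq\frac{gw_k}{\eta}+\frac{\theta a_k-(\eta r-\Lambda)w_k}{\eta}\,\mathbf 1\{\ell_k\le1\}.
\]
Both terms of $\beta_k$ are nonnegative, by (i), (ii) and \eqref{eq:gain}. The weights $\alpha_k$ form the part with isotropic second moment. The term $gw_k/\eta$ redistributes the mass saved on the experiments with $\ell_k>1$.

\begin{lemma}
\label{lem:budget}
One has $\nu=(1-\gamma)\mu+\gamma\pi$ for some $\pi\in\Delta_K$ that does not depend on $n$. Moreover,
\begin{equation}
\label{eq:balance}
\sum_k\beta_k\big(\bI-\exp(-\theta\bY_k)\big)+r(\eta\bI-\theta\bT)\succeq\theta\bH+(\Lambda+g)\bI .
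\end{equation}
\end{lemma}

\begin{proof}
We claim that $\eta(\alpha_k+\beta_k)=\theta a_k+(\Lambda+g)w_k-s_k$. For $\ell_k\le1$ this follows from $\alpha_k=rw_k$ and $s_k=0$. For $\ell_k>1$ it follows from (iii), which gives
\[
\theta a_k+\Lambda w_k-\eta\alpha_k=w_k\Big(\frac\rho{\ell_k^2}-\frac{\Lambda+\rho}{\ell_k}+\Lambda\Big)=s_k .
\]
Dividing by $\eta N$ and using \eqref{eq:identities} yields the first statement, with $\pi_k=((\Lambda+g)w_k-s_k)/(d\Lambda)$. These numbers are nonnegative by \eqref{eq:gain}, sum to one, and do not depend on $n$.

For \eqref{eq:balance}, write $\bI=\sum_kw_k\bP_k$ and compare the coefficients of $\bP_k$. We need
\[
\beta_k(1-e^{-\theta\ell_k})+w_k\Big(\frac{\theta r}{\ell_k}-\rho\Big)\ge\theta a_k\ell_k+(\Lambda+g)w_k .
\]
If $\ell_k<1$, then $w_k=0$ and $\beta_k=\theta a_k/\eta$, and we use $1-e^{-\theta\ell_k}\ge\eta\ell_k$. If $\ell_k=1$, the two sides are equal. If $\ell_k>1$, the first term is at least $gw_k$, and the second equals $\theta a_k\ell_k+\Lambda w_k$ by (iii).
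\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: an exponential bound.}
The function $(e^{-x}-1+x)/x^2=\int_0^1(1-s)e^{-xs}ds$ is decreasing. For $\ell\ge1$, this gives $(1-e^{-\theta\ell})/\ell^2\ge\eta-\theta(1-1/\ell)$. Hence
\[
\sum_k\alpha_k\big(\bI-\exp(-\theta\bY_k)\big)\succeq r(\eta\bI-\theta\bT).
\]
By \eqref{eq:balance}, Lemma~\ref{lem:laplace} applies to $\bB_i=\bY_{k_i}$ with $c=g$. Using \eqref{eq:markov} with the exponential, we obtain
\[
\Prob_\nu(\mathcal E)\le d\,e^{-nh-g}\le d\,e^{-nh}.
\]
If $\tau>d/2$, then $g\ge0.48\Lambda\ge0.24\,\eps^2m$ by \eqref{eq:gain}. Since $e^{-0.24x^2}\le1/x$ for $x>0$, the bound of the theorem holds in this case. In Steps 2--4 we assume that $\tau\le d/2$.

\paragraph{Step 2: replacing the isotropic part.}
Let $N_1=\sum_k\alpha_k$ and $p=r/N_1$. Since $\sum_kw_k/\ell_k=d-\tau$, the Cauchy--Schwarz inequality gives
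\[
\frac1p=\sum_k\frac{w_k}{\ell_k^2}\ge\frac{(d-\tau)^2}d\ge\max\Big\{\frac d4,\,d-2\tau\Big\}.
\]
With $b=1+2p\tau$ and $q=p/b=(1/p+2\tau)^{-1}$, it follows that
\begin{equation}
\label{eq:pbq}
p\le\frac4d,\qquad1\le b\le5,\qquad q\le\frac1d\le\frac12 .
\end{equation}

Generate each draw together with a type: it is of type~1 and equal to $k$ with probability $\alpha_k/N$, and of type~2 and equal to $k$ with probability $\beta_k/N$. Conditionally on being of type~1, the matrix $\bY$ of a draw satisfies $\E\bY^2=p\bI$ and $\E\bY=p(\bI-\bT)$.

Let $\xi_1,\dots,\xi_n$ be independent copies of the variable $\xi$ of Lemma~\ref{lem:comparison}, independent of the draws. Put $\bB_i=\xi_i\bI-p\bT$ if draw $i$ is of type~1, and $\bB_i=\bY_{k_i}$ otherwise. The $\bB_i$ are i.i.d. Conditioning on the types and applying Lemma~\ref{lem:comparison} to one draw of type~1 at a time, we deduce from \eqref{eq:markov} that
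\[
\Prob_\nu(\mathcal E)\le\E\tr\phi\Big(\sum_i\bB_i-\bH\Big).
\]
Let $J$ be the number of draws of type~1, and let $U=\tr\exp(-\theta(\sum_i\bB_i-\bH))$. Given the types and the draws of type~2, the matrix $\sum_i\bB_i-\bH$ is a fixed matrix plus $bQ\bI$ with $Q\sim\Bin(J,q)$. Lemma~\ref{lem:smoothing} then gives
\begin{equation}
\label{eq:afterSmoothing}
\Prob_\nu(\mathcal E)\le\frac{11}{2\eps}\sqrt{\frac2{\tilde q}}\ \E\frac U{\sqrt{J+1}} .
\end{equation}

\paragraph{Step 3: the replacement preserves the exponent.}
Let $\bPhi_1=\E e^{-\theta\xi}\exp(\theta p\bT)$. We claim that
\begin{equation}
\label{eq:phi1}
\bPhi_1\succeq\tfrac12\bI,\qquad N_1(\bI-\bPhi_1)\succeq r(\eta\bI-\theta\bT)-g\bI .
\end{equation}
The first inequality holds because $q\le1/2$ and $\bT\succeq\mathbf 0$. If $\tau=0$, then $\bT=\mathbf 0$, $b=1$ and $\bPhi_1=(1-p\eta)\bI$, which gives the second.

If $\tau>0$, then \eqref{eq:small} applies and $\theta p\le1$. From $e^x\le1+x+x^2$ on $[0,1]$ and $\bT^2\preceq\tau\bI$, we get
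\[
\exp(\theta p\bT)\preceq\bI+\theta p\bT+\theta^2p^2\tau\bI .
\]
From $e^{-sb}\ge e^{-s}-s(b-1)$ for $s\ge0$, we get
\[
\E e^{-\theta\xi}=1-p\int_0^\theta e^{-sb}\,ds\le1-p\eta+\theta^2p^2\tau .
\]
Since also $\E e^{-\theta\xi}\le1$, these bounds imply $\bPhi_1\preceq(1-p\eta+2\theta^2p^2\tau)\bI+\theta p\bT$. As $N_1p=r$, it remains to check that $2\theta^2rp\tau\le g$. By \eqref{eq:small}, \eqref{eq:pbq} and \eqref{eq:gain},
\[
2\theta^2rp\tau\le2\cdot\frac{3\Lambda}{25}\cdot\frac{4\tau}d=\frac{24}{25}\cdot\frac{\Lambda\tau}d\le g .
\]

\paragraph{Step 4: averaging over $J$.}
Fix $z\in(0,1]$. Adding $\theta^{-1}\log(1/z)\bI$ to each $\bB_i$ of type~1 turns $U$ into $z^JU$. For these modified i.i.d.\ matrices, \eqref{eq:balance} and \eqref{eq:phi1} give
\begin{align*}
N(\bI-\bPhi)&=\sum_k\beta_k\big(\bI-\exp(-\theta\bY_k)\big)+N_1(\bI-\bPhi_1)+(1-z)N_1\bPhi_1\\
&\succeq\theta\bH+\Big(\Lambda+\frac{(1-z)N_1}2\Big)\bI .
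\end{align*}
By Lemma~\ref{lem:laplace}, $\E[z^JU]\le d\,e^{-nh-(1-z)N_1/2}$. Taking $z=1$ gives $\E U\le d\,e^{-nh}$, and integrating over $z$ gives $\E[U/(J+1)]\le2d\,e^{-nh}/N_1$. The Cauchy--Schwarz inequality and \eqref{eq:afterSmoothing} yield
\[
\Prob_\nu(\mathcal E)\le\frac{11}{\eps\sqrt{N_1\tilde q}}\,d\,e^{-nh}.
\]
Now $N_1\tilde q\ge N_1qe^{-\theta b}=re^{-\theta b}/b$. Either $b=1$, or $b\le5$ and $\theta<1/12$. Since $5e^{1/3}<7$, we have $e^{-\theta b}/b\ge e^{-\theta}/7$ in both cases. By \eqref{eq:r} and \eqref{eq:identities}, $N_1\tilde q\ge m/189$. As $11\sqrt{189}<160$, the first statement of the theorem follows.

\paragraph{Step 5: the G-optimal design.}
Let $\mu=\nu=\mu_G^\star$ and take $\bTh=(d\,\bM(\mu_G^\star))^{-1}$. Then $\bH=m\bI$, and by \eqref{eq:KW} every draw satisfies $\E\bY^2=\E\bY=\bI/d$. Lemma~\ref{lem:comparison}, with $\tau=0$, applies to all $n$ draws and gives $\Prob_\nu(\mathcal E)\le d\,\E\phi(Q-m)$ for $Q\sim\Bin(n,1/d)$. By \eqref{eq:identities}, $\tilde q=m/n$ and $\E e^{-\theta(Q-m)}=e^{\theta m}(n/N)^n=e^{-nh}$. Lemma~\ref{lem:smoothing} now gives the factor $5.5\sqrt{0.8}/(\eps\sqrt m)\le5/(\eps\sqrt m)$, and Theorem~\ref{thm:mixture} gives the factor $1$.\qed

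\section{Optimality among all sampling distributions}
\label{app:lower}

Throughout this appendix, $Q\sim\Bin(n,1/d)$. The next two lemmas are classical in substance. We prove them in the form that we need.

\begin{lemma}
\label{lem:multinomial}
Let $(n_1,\dots,n_d)$ be multinomial with $n$ trials and any cell probabilities $\nu\in\Delta_d$. Then
\[
\Prob\big(\min_kn_k\le m\big)\ge1-\exp\big(-d\,\Prob(Q\le m)\big).
\]
\end{lemma}

\begin{proof}
Let $j=\lfloor m\rfloor$. We first show that replacing $\nu_1\ne\nu_2$ by their average does not decrease $\Prob(\min_kn_k>j)$. This operation preserves the law of $(n_1+n_2,n_3,\dots,n_d)$. Given these values, with $n_1+n_2=t$, we have $n_1\sim\Bin(t,u)$ where $u=\nu_1/(\nu_1+\nu_2)$. The probability that $j<n_1<t-j$ is zero if $t\le2j+1$. Otherwise its derivative in $u$ is
\[
t\binom{t-1}j\big(u^j(1-u)^{t-1-j}-u^{t-1-j}(1-u)^j\big),
\]
which has the sign of $1/2-u$. This proves the claim, and the same holds for any two cells.

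Among the maximizers $\nu$ of $\Prob(\min_kn_k>j)$, one of least Euclidean norm must therefore be uniform. Multinomial counts are negatively associated \cite{JP}, so that $\Prob(\min_kn_k>j)\le\prod_k\Prob(n_k>j)$. For the uniform law, this product is $(1-\Prob(Q\le m))^d$.
\end{proof}

\begin{lemma}
\label{lem:binomial}
If $\eps\le1/2$ or $m$ is an integer, then $\displaystyle\Prob(Q\le m)\ge\frac{e^{-nh}}{736\,(1+\eps\sqrt m)}$.
\end{lemma}

\begin{proof}
Suppose first that $m$ is an integer, so that $1\le m\le n/2$. The Stirling bound of \cite[Ch.~10, Lemma~7]{MS} gives $\Prob(Q=m)\ge e^{-nh}/\sqrt{8m}$. For $0\le j<m$,
\[
\frac{\Prob(Q=m-j-1)}{\Prob(Q=m-j)}=\frac{(m-j)(d-1)}{n-m+j+1}\ge(1-\eta)\Big(1-\frac jm\Big)\Big(1-\frac{j+1}m\Big).
\]
All three factors lie in $[0,1]$. Multiplying these bounds and using $\eta\le2\eps$, we obtain
\[
\Prob(Q=m-i)\ge(1-2\eps i-i^2/m)\,\Prob(Q=m),\qquad 0\le i\le m .
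\]
The factor on the right is at least $1/2$ when $i\le\min\{1/(8\eps),\sqrt m/2\}$. There are at least $\sqrt m/(8(1+\eps\sqrt m))$ such integers $i\ge0$. Since $16\sqrt8<46$,
\begin{equation}
\label{eq:integer}
\Prob(Q\le m)\ge\frac{e^{-nh}}{46\,(1+\eps\sqrt m)} .
\end{equation}

Now suppose that $\eps\le1/2$. If $m<1$, then $n<2d$ and $\Prob(Q=0)\ge(1-1/d)^{2d}\ge1/16$. If $m\ge1$, apply \eqref{eq:integer} to $m_0=\lfloor m\rfloor$ and $\eps_0=1-m_0d/n$. Since $\eps_0\le\eps+1/m$, we have $1+\eps_0\sqrt{m_0}\le2(1+\eps\sqrt m)$. For $s\in[m_0,m]$ we have $s\ge n/(4d)$, so
\[
\Big|\frac{\partial}{\partial s}\,n\kl\Big(\frac sn,\frac1d\Big)\Big|=\log\frac{n-s}{(d-1)s}\le\log8 .
\]
Passing from $m$ to $m_0$ thus costs a factor of at most $16$, and $16\cdot46=736$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For the upper bound, apply Theorem~\ref{thm:main} to $\mu_E^\star$ or $\mu_G^\star$, then use \eqref{eq:loewner} and $\min\{1,160/x\}\le161/(1+x)$.

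For the lower bound, take $\mathcal X=\{\be_1,\dots,\be_d\}$. The matrix $\bS_n$ is diagonal, with the counts $n_k$ as entries. For both criteria, $f(\bS_n^{-1})=1/\min_kn_k$ and $f_n^\star=d/n$. The event defining $\delta_f^\star$ is thus $\{\min_kn_k\le m\}$, and Lemmas~\ref{lem:multinomial} and~\ref{lem:binomial} conclude.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
Let $t=nh$, $\mathcal L=\log(d/\delta)\ge\log4$ and $\omega(t)=t+\frac12\log(1+t)$. By \eqref{eq:elementary} and $\eps\le1/2$, we have $t/4\le\eps^2m\le2t$. Hence $\Gamma$ is within absolute factors of $d\,e^{-\omega(t)}$. Also, $-\log(1-\delta)\le2\delta$. By Theorem~\ref{thm:minimax}, there is therefore an absolute constant $C$ such that
\[
\omega(t)\ge\mathcal L+C\ \Longrightarrow\ \delta_f^\star(n,d,\eps)\le\delta\ \Longrightarrow\ \omega(t)\ge\mathcal L-C .
\]
Finally, $\omega'\ge1$ and $\omega(\mathcal L-\frac12\log\mathcal L)=\mathcal L+O(1)$, while increasing $n$ by one increases $t$ by $h\le1/4$. The smallest admissible $n$ thus satisfies $nh=\mathcal L-\frac12\log\mathcal L+O(1)$.
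\end{proof}

\end{document}
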